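\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\kappabar}{\bar{\kappa}}
\newcommand{\Lf}{\mathrm{L}}
\newcommand{\Rt}{\mathrm{R}}
\DeclareMathOperator{\clip}{clip}

\title{A Linear-Size Circuit for the Familywise Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

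\begin{abstract}
Raja et al.\ recently showed that the familywise (FW) loss on $K$ classes and a subgradient can be computed in $O(K)$ time. Their algorithms branch on the logits, whereas cross entropy is one fixed computation graph of size $O(K)$. We prove that the FW loss has such a graph too. For every $K$ we construct a circuit of $O(K)$ additions, multiplications by constants and pairwise maxima, of depth $O(\log K\log\log K)$, that returns the loss exactly on all of $\bbR^K$. The size is optimal, and it improves on the $O(K\log K)$ given by sorting networks. As a consequence, sparsemax and projection onto the $\ell_1$ ball have exact ReLU networks with $O(K)$ weights.
\end{abstract}

\section{Introduction}

Cross entropy (CE) is cheap in a strong sense. It takes a linear number of operations, the operations and their operands are known before the logits arrive, and they can be arranged in logarithmic depth.

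The familywise (FW) loss \citep{fathony2016,duchi2018} is an alternative to CE that is universally equivalent to the 0-1 loss. For logits $\bfz\in\bbR^K$ with decreasing rearrangement $z_{(1)}\ge\dots\ge z_{(K)}$ and a label $y$, it is
\begin{equation}\label{eq:fw}
\calL(\bfz,y)=1-z_y+\max_{1\le\kappa\le K}H_\kappa,
\qquad H_\kappa:=\frac{z_{(1)}+\dots+z_{(\kappa)}-1}{\kappa}.
\end{equation}
The main theorem of \citet[Theorem 3.6]{raja2026} states that this loss and a subgradient take $O(K)$ time in the worst case. The order $K$ cannot be lowered, but the theorem gives only the first of the three properties of CE. Its proof repeatedly picks a median, tests it, and moves the surviving logits to a shorter array, so control flow and memory accesses depend on $\bfz$. The standard way to remove this dependence is a sorting network, which gives up the linear bound.

We show that the linear bound survives with no branching at all: the FW loss is computed exactly by a fixed graph of $O(K)$ gates $+$, $\max$ and scaling (Theorem~\ref{thm:main}). Such a graph cannot turn a comparison into a bit, because every gate is continuous. Our starting point is that it does not need to. The maximum in \eqref{eq:fw} is the root $\tau^*$ of a monotone function $f$, and the residual $f(p)$ at a pivot $p$ satisfies
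\begin{equation}\label{eq:residual}
f(p)=c\,(\tau^*-p)\qquad\text{for some }c\in[1,K].
\end{equation}
So the residual gives the distance to $\tau^*$ up to a factor $K$, as well as the direction. We use $|f(p)|/K$ as the amplitude of the signals that move the logits.

\textbf{Our contributions.}

\emph{Theory.} We give an exact circuit for the FW loss of size $O(K)$ and depth $O(\log K\log\log K)$ (Theorem~\ref{thm:main}). A variant of depth $O(\log^2K)$ can be generated in $O(K)$ time, so the result contains the theorem of Raja et al. The size is optimal, and no circuit that forms all the terms $H_\kappa$ can attain it (Proposition~\ref{prop:lower}).

\emph{Compression by continuous gates.} The main tool is a linear-size circuit that replaces a list containing many zeros by a shorter signed list, and preserves exactly the entries in a prescribed range (Theorem~\ref{thm:compress}).

\begin{table}[ht]
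\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Method & Fixed graph & Operations & Circuit depth\\
\midrule
Median search \citep{raja2026} & no & $O(K)$ & --\\
Batcher's sort \citep{wasson2016} & yes & $O(K\log^2K)$ & $O(\log^2K)$\\
AKS sort \citep{aks1983} & yes & $O(K\log K)$ & $O(\log K)$\\
Theorem~\ref{thm:main} & yes & $O(K)$ & $O(\log K\log\log K)$\\
\midrule
Lower bound (Proposition~\ref{prop:lower}) & yes & $\Omega(K)$ & $\Omega(\log K)$\\
\bottomrule
\end{tabular}
\caption{Exact computation of the maximum in \eqref{eq:fw}.}
\end{table}

\section{Related work}

\textbf{The FW loss and simplex projection.}
\citet{raja2026} identified the maximum in \eqref{eq:fw} with the threshold of the Euclidean projection onto the simplex, which also defines sparsemax \citep{martins2016}. Linear-time methods for that threshold go back to \citet{brucker1984}; see also \citet{duchi2008} and \citet{condat2016}. The outer loop of our circuit follows their prune-and-search scheme. \citet{wasson2016} asked for a projection whose operations do not depend on the input. They set the linear-time method aside for this reason and used a sorting network. We know of no published exact circuit smaller than the $O(K\log K)$ that this approach gives with the AKS network.

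\textbf{Selection by fixed networks.}
Our circuits are max-affine programs, which are interchangeable with ReLU networks \citep{hertrich2023}. One cannot just insert a fixed network for the median into the known algorithm. Comparator networks for the median need $\Omega(K\log K)$ comparators \citep{alekseev1969}. The linear-size ReLU networks of \citet{dutta2026} approximate the median in mean square under the uniform distribution, and are not exact. Our construction never computes an exact median.

\textbf{Compaction.}
Moving marked items to a shorter array along the edges of an expander, with lightly loaded vertices accepting their items, is an idea of \citet{pippenger1996}. It leads to linear-time oblivious compaction on a RAM \citep{asharov2020}, and to Boolean circuits for compaction and selection that are linear for all but very short words \citep{asharov2021}. These constructions compute mark bits and feed them to multiplexers. On real inputs both steps are discontinuous, so they do not give circuits in our sense.

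We borrow four further ideas. The comparator layers that concentrate zeros are the halvers of \citet{aks1983}. Our approximate median is the usual amplification of a majority on an expander; see \citet{hoory2006majority}. Our routing reduces an error set and then recurses on a smaller instance, as in \citet{spielman1996}, with the smaller instance supplied by a tower of graph lifts \citep{bilu2006}. The rapidly growing number of pivots in Stage~3 follows \citet{valiant1975}.

\section{A linear-size circuit for the familywise loss}\label{sec:theory}

Write $(a)_+:=\max(a,0)$ and $\clip(v;\ell,u):=\min(\max(v,\ell),u)$. Logarithms are in base two and arithmetic is exact.

\begin{definition}[Circuit]
A \emph{circuit} is a directed acyclic graph whose nodes are real inputs or gates. A gate is a constant, a fixed multiple $\lambda a$ of an earlier node, or the sum $a+b$ or maximum $\max(a,b)$ of two earlier nodes. The \emph{size} is the number of gates and the \emph{depth} is the length of a longest path. Fan-out is unrestricted.
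\end{definition}

Subtraction, $\min$, $(\cdot)_+$ and $\clip$ each cost $O(1)$ gates. We start from the following description of the loss.

\begin{fact}[{\citealp[Theorem 3.5 and Lemma B.1]{raja2026}}]\label{fact:threshold}
The function $f(t):=\sum_{j=1}^K(z_j-t)_+-1$ has a unique root $\tau^*=\tau^*(\bfz)$, and $z_{(1)}-1\le\tau^*<z_{(1)}$. Moreover $\calL(\bfz,y)=1-z_y+\tau^*$. With $\kappabar:=|\{j:z_j>\tau^*\}|$ and $\mathbf e_y$ the $y$-th unit vector,
\begin{equation}\label{eq:subgradient}
\kappabar^{-1}\,\mathbf 1[\bfz>\tau^*]-\mathbf e_y
\end{equation}
is a subgradient of $\calL(\cdot,y)$ at $\bfz$.
\end{fact}

\begin{remark}[Naive circuit]\label{rem:naive}
There are comparator networks that sort $n$ numbers in size $O(n\log n)$ and depth $O(\log n)$ \citep{aks1983}, and a simple recursive one of size $O(n\log^2n)$ and depth $O(\log^2n)$ \citep{batcher1968}. Either one, followed by prefix sums and a maximum, evaluates \eqref{eq:fw}.
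\end{remark}

We first bound the distance from a pivot to $\tau^*$. We then show how such a bound lets a circuit shorten a list, and finally state the main theorem.

\subsection{The residual brackets the threshold}

\begin{lemma}[Bracket]\label{lem:bracket}
Let $p\le z_{(1)}$ and $h=f(p)$. Let $J(p)$ be the closed interval with endpoints $p+h/K$ and $p+h$. Then $\tau^*\in J(p)$, the length of $J(p)$ is at most $|h|$, and $p$ is not in the interior of $J(p)$.
\end{lemma}
\begin{proof}
On $(-\infty,z_{(1)}]$ the function $f$ is continuous and piecewise affine, with slopes in $\{-1,\dots,-K\}$. This half-line contains $p$ and $\tau^*$, and $f(\tau^*)=0$. Hence \eqref{eq:residual} holds and $\tau^*=p+h/c\in J(p)$. The other two claims follow from the form of the endpoints.
\end{proof}

The near endpoint of $J(p)$ matters most. It leaves a gap $|h|/K$ between the pivot and the bracket, and the bracket is at most $K$ times as wide as this gap.

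\subsection{Compression without branching}

Let $\delta_v$ denote the unit point mass at $v$. Throughout, $D:=8^{46}$ is the degree of the expanders that we use.

\begin{theorem}[Compression]\label{thm:compress}
Let $n\ge64D$ and $K\ge1$. There is a circuit of size $O(n)$ and depth $O(\log n)$ with inputs $x_1,\dots,x_n,s,W$ and outputs $b_1,\dots,b_{n'}$, where $n'\le(1-\frac5{512})n$, and there are fixed signs $\sigma_1,\dots,\sigma_{n'}\in\{\pm1\}$, with the following property. Suppose that all $x_j\ge0$, at least $n/4$ of them are zero, and $0\le W\le Ks$. Then all $b_i\in[0,W]$, and
\begin{equation}\label{eq:compress}
\sum_{j=1}^n\delta_{\clip(x_j-s;\,0,W)}
=\sum_{i=1}^{n'}\sigma_i\delta_{b_i}+\Bigl(n-\sum_{i=1}^{n'}\sigma_i\Bigr)\delta_0 .
\end{equation}
The signs and the implied constants do not depend on $K$.
\end{theorem}
\emph{Proof:} Appendix~\ref{app:compress}.
\emph{Idea:} comparators first make one block of the list very sparse. We place this block on the edges of an expander. Each edge has a demand $\min(x_j,s)$, which is shared between its two endpoints so that every vertex carries a small load. An entry is copied to each endpoint that holds enough of its demand, and a negative copy corrects for duplication. Each vertex then receives few nonzero values and can drop most of its wires. Entries with $0<x_j\le s$ may be routed only in part. This does no harm, because their clipped value is zero.

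\subsection{Linear-size computation}

\begin{theorem}\label{thm:main}
For every $K$ there is a circuit of size $O(K)$ and depth $O(\log K\log\log K)$ that outputs $\tau^*(\bfz)$ and $\calL(\bfz,1),\dots,\calL(\bfz,K)$ exactly, for every $\bfz\in\bbR^K$. There is also such a circuit of size $O(K)$ and depth $O(\log^2K)$ that can be generated from $K$ in deterministic $O(K)$ time.
\end{theorem}
\emph{Proof:} the construction is in Section~\ref{sec:construction} and its analysis is in Appendix~\ref{app:construction}.
\emph{Idea:} take an approximate median as the pivot. Whichever side of it $\tau^*$ lies on, a quarter of the list is on the other side. Lemma~\ref{lem:bracket} supplies $s$ and $W$ for Theorem~\ref{thm:compress}, and the list shrinks by a constant factor. The circuit runs both sides and adds the results, and the side that does not contain $\tau^*$ outputs zero.

For $K\ge2$ no subgradient of the loss is continuous in $\bfz$, so a circuit cannot output one. Given $\tau^*$, however, \eqref{eq:subgradient} needs only the $K$ indicators $\mathbf 1[z_j>\tau^*]$, their sum and one reciprocal. The backward pass is therefore also a fixed sequence of $O(K)$ operations, of additional depth $O(\log K)$.

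\begin{corollary}\label{cor:relu}
Sparsemax on $\bbR^K$, and the Euclidean projection onto an $\ell_1$ ball of any fixed radius $r>0$, are computed exactly by ReLU networks with skip connections that have $O(K)$ neurons, $O(K)$ nonzero weights and depth $O(\log K\log\log K)$.
\end{corollary}

\begin{proposition}[Optimality]\label{prop:lower}
Let $K\ge2$. A circuit that computes $\tau^*$ has at least $K$ max gates and depth at least $\log K$. A circuit that outputs all of $H_1,\dots,H_K$ has at least $\log(K!)$ max gates.
\end{proposition}
\emph{Proofs:} Appendix~\ref{app:easy}.

\section{Construction of the circuit}\label{sec:construction}

\subsection{Summaries}

The circuit maintains a shrinking description of $f$ on a shrinking window around $\tau^*$.

\begin{definition}[Summary]\label{def:summary}
A \emph{summary} consists of nodes $\ell,u,\alpha$, two lists of nodes $P$ and $Q$, and a list $A$ of nodes called \emph{anchors}. Each anchor $a$ has a fixed integer weight $w_a$. For every input $\bfz$ we require:
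\begin{itemize}
\item[(S1)] $\ell\le\tau^*\le u\le z_{(1)}$;
\item[(S2)] for all $t\in[\ell,u]$,
\[
f(t)=\alpha+\sum_{v\in P}(v-t)_+-\sum_{v\in Q}(v-t)_++\sum_{a\in A}w_a(a-t)_+ ;
\]
\item[(S3)] no anchor lies in the open interval $(\ell,u)$.
\end{itemize}
The \emph{window} is $[\ell,u]$ and the \emph{length} is $|P|+|Q|$.
\end{definition}

The lengths of the lists and the weights are part of the wiring and do not depend on $\bfz$. By Fact~\ref{fact:threshold}, the choice $\ell=z_{(1)}-1$, $u=z_{(1)}$, $\alpha=-1$, $P=\bfz$, $Q=A=\emptyset$ is a summary of length $K$. We shorten it by rounds of two kinds.

\begin{lemma}[Pruning round]\label{lem:prune}
A summary of length $N\ge128D$ can be turned into one of length at most $(1-\frac1{256})N$, with one more anchor, in size $O(N+|A|)$ and depth $O(\log(N+|A|))$.
\end{lemma}

\begin{lemma}[Block round]\label{lem:block}
Suppose that $|P|=FB$ and that $P$ is in decreasing order for every $\bfz$. Put $M:=|P|+|Q|+|A|+1$. In size $O(FM)$ and depth $O(\log M)$, the summary can be turned into one in which $P$ is a decreasing list of length $B$, $Q$ is unchanged, there are $F+1$ more anchors, and the window is contained in the old one. If $B=1$, the entry of $P$ is the left endpoint of the new window. The same holds with $P$ and $Q$ interchanged.
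\end{lemma}
\emph{Proofs:} Appendices~\ref{app:prune} and~\ref{app:block}.
\emph{Idea:} a pruning round applies Theorem~\ref{thm:compress} to the longer list. A block round needs no routing. After $F$ evenly spaced pivots have been tested, at most one block of the sorted list has entries strictly inside the window, and adding the blocks together extracts it.

\subsection{The four-stage pipeline}

\paragraph{Algorithm.}
Algorithm~\ref{alg:circuit} describes the wiring for $K$ above an absolute constant. Its loops depend only on $K$. For smaller $K$ we use Remark~\ref{rem:naive}.

\begin{algorithm}[ht]
\caption{Wiring the circuit for the FW loss}\label{alg:circuit}
\begin{algorithmic}[1]
\State Start from the summary of length $K$; \ $n\leftarrow$ the least power of two that is $\ge K/\log^2K$
\While{$|P|+|Q|>n$} \Comment{Stage 1}
  \State Append a pruning round
\EndWhile
\State Pad each of $P,Q$ to length $n$ with copies of $\ell$, and sort each by a network \Comment{Stage 2}
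\While{$n>1$} \Comment{Stage 3}
  \State $F\leftarrow\min\{n,\ \text{the largest power of two that is}\le(K/n)^{1/4}\}$
  \State Append a block round for $P$ and then one for $Q$, with $B=n/F$; \ $n\leftarrow n/F$
\EndWhile
\State $\tau^*\leftarrow\max_{1\le\kappa\le K}\min\{\ell+f(\ell)/\kappa,\ u+f(u)/\kappa\}$ \Comment{Stage 4}
\State Output $\tau^*$ and $1-z_y+\tau^*$ for $y=1,\dots,K$
\end{algorithmic}
\end{algorithm}

\paragraph{Complexity.}
The costs of the rounds in Stage~1 form a geometric series. Stage~2 sorts lists short enough to make sorting linear in $K$. In Stage~3 the ratio $K/n$ grows doubly exponentially. So there are $O(\log\log K)$ rounds in all, each of depth $O(\log K)$. At the end $f$ is affine on the window with an unknown integer slope, and Stage~4 tries all $K$ slopes. Appendix~\ref{app:main} gives the details.

\section{Discussion}

The FW loss, like CE, can be evaluated by a fixed graph of linear size. This result is asymptotic. The degree $D$ makes the constants enormous, we report no experiments, and we do not propose the circuit as a replacement for the kernels of \citet{raja2026}. We have also not analyzed rounding errors.

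Two questions remain. Our depth is a factor $\log\log K$ above the lower bound, which the larger AKS-based circuit attains, and we do not know whether size $O(K)$ and depth $O(\log K)$ are possible together. Second, the proof depends on \eqref{eq:residual}. The number of entries above a pivot says nothing about the distance from that pivot to the median, so the argument does not give a linear-size circuit for the exact median.

\appendix

\section{Proofs of results from Section~\ref{sec:theory}}

\subsection{A tower of expanders}

For $k\ge0$ let $V_k:=(\mathbb Z/2^k\mathbb Z)^2$, so that $|V_k|=4^k$. Consider the eight permutations of $V_k$ that send $(a,b)$ to
\[
(a\pm2b,\,b),\qquad(a\pm(2b+1),\,b),\qquad(a,\,b\pm2a),\qquad(a,\,b\pm(2a+1)).
\]
The sum of their permutation matrices is symmetric. By the theorem of \citet{gabber1981}, in the form of \citet[Theorem 8.2]{hoory2006survey}, its operator norm on the vectors orthogonal to the constants is at most $5\sqrt2$.

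Let $\pi_1,\dots,\pi_D$ be the $D=8^{46}=4^{69}$ compositions of $46$ of these maps, listed with repetitions and in the same order for every $k$. For $S,T\subseteq V_k$ put
\[
e(S,T):=|\{(v,i):v\in S,\ \pi_i(v)\in T\}|.
\]
We have $(5\sqrt2/8)^{46}=(25/32)^{23}<2^{-8}$. Splitting the indicators of $S$ and $T$ into their constant and orthogonal parts therefore gives the mixing inequality
\begin{equation}\label{eq:mixing}
\Bigl|\,e(S,T)-\frac{D\,|S|\,|T|}{|V_k|}\Bigr|\le2^{-8}D\sqrt{|S|\,|T|}.
\end{equation}

Let $E_k:=V_k\times\{1,\dots,D\}$, and view $(v,i)$ as an edge from a left copy of $v$ to a right copy of $\pi_i(v)$. The \emph{left star} of $v$ is $\{(v,i):i\le D\}$. Its \emph{right star} is $\{(\pi_i^{-1}(v),i):i\le D\}$. Every edge $e$ lies in one left star $\Lf(e)$ and one right star $\Rt(e)$.

For $k\ge1$, reduction modulo $2^{k-1}$ defines a four-to-one map $e\mapsto\bar e$ from $E_k$ to $E_{k-1}$. Each $\pi_i$ and its inverse are affine with integer coefficients, so they commute with this reduction. Hence \emph{$e\mapsto\bar e$ maps every left star bijectively onto a left star, and every right star bijectively onto a right star.}

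\subsection{Sharing demands between endpoints}

Put $C:=D/32$.

\begin{lemma}[Routing]\label{lem:route}
For every $k\ge0$ there is a circuit of size $O(|E_k|)$ and depth $O(k+1)$ with the following property. Its inputs are $s\ge0$ and a vector $q\in[0,s]^{E_k}$ with at most $2^{-13}|E_k|$ nonzero entries. Its outputs are nonnegative vectors $q^{\Lf},q^{\Rt}\in\bbR^{E_k}$ such that:
\begin{itemize}
\item[(a)] $q^{\Lf}_e+q^{\Rt}_e\ge q_e$ for every edge $e$;
\item[(b)] $q^{\Lf}$ sums to at most $Cs$ on every left star, and $q^{\Rt}$ sums to at most $Cs$ on every right star.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$ output $q^{\Lf}=q^{\Rt}=q$. The total of $q$ is at most $2^{-13}Ds\le Cs$, so (a) and (b) hold.

Let $k\ge1$. For every star $X$, left or right, and every edge $e$, compute an \emph{offer} and a \emph{remainder}:
\[
o_X:=\Bigl(Cs-\sum_{e\in X}q_e\Bigr)_+,\qquad
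r_e:=\bigl(q_e-o_{\Lf(e)}-o_{\Rt(e)}\bigr)_+\in[0,s].
\]

\emph{The remainder is sparse.} Call a star \emph{heavy} if it contains at least $C$ nonzero entries of $q$. A star that is not heavy has total at most $(C-1)s$, so its offer is at least $s$. Thus $r_e>0$ only if both $\Lf(e)$ and $\Rt(e)$ are heavy. Each side has at most $2^{-13}D|V_k|/C=2^{-8}|V_k|$ heavy stars. By \eqref{eq:mixing}, the number of nonzero entries of $r$ is at most
\[
(2^{-16}+2^{-16})\,D|V_k|=2^{-15}|E_k|=2^{-13}|E_{k-1}|.
\]

\emph{Recursion.} For each edge of $E_{k-1}$, take the maximum of $r$ over its four preimages. The resulting vector $\bar q\in[0,s]^{E_{k-1}}$ has no more nonzero entries than $r$, so it satisfies the hypothesis for $k-1$. Let $\bar q^{\Lf},\bar q^{\Rt}$ be the outputs of the circuit for $k-1$ on $(s,\bar q)$. Output
\[
q^{\Lf}_e:=\min\bigl(q_e,\ o_{\Lf(e)}+\bar q^{\Lf}_{\bar e}\bigr),\qquad
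q^{\Rt}_e:=\min\bigl(q_e,\ o_{\Rt(e)}+\bar q^{\Rt}_{\bar e}\bigr).
\]

\emph{Property (a).} If either minimum equals $q_e$, we are done, since the other is nonnegative. Otherwise, by induction,
\[
q^{\Lf}_e+q^{\Rt}_e\ge o_{\Lf(e)}+o_{\Rt(e)}+\bar q_{\bar e}\ge o_{\Lf(e)}+o_{\Rt(e)}+r_e\ge q_e .
\]

\emph{Property (b).} Let $X$ be a left star. If $o_X>0$, then $\sum_{e\in X}q^{\Lf}_e\le\sum_{e\in X}q_e<Cs$. If $o_X=0$, then
\[
\sum_{e\in X}q^{\Lf}_e\le\sum_{e\in X}\bar q^{\Lf}_{\bar e}\le Cs
\]
by induction, because $X$ maps bijectively onto a left star of $E_{k-1}$. The same argument applies to right stars. In particular, the loads from different levels of the tower do not accumulate.

\emph{Cost.} Level $k$ adds $O(|E_k|)$ gates and $O(1)$ depth, and $|E_{k-1}|=|E_k|/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

Let $m$ be the power of four with $n/64<m\le n/16$. Since $m>D$ and $D$ is a power of four, we can write $m=|E_k|=|V_{k+69}|$ for some $k\ge0$.

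\paragraph{Step 1: make one block sparse.}
Cut the list into $\lfloor n/m\rfloor<64$ blocks $X_1,X_2,\dots$ of length $m$ and a leftover part of length less than $m$. Index each block by $V_{k+69}$. For each $c\ge2$ and each $i\le D$ in turn, apply one layer of comparators: for every $v$, compare $X_1(v)$ with $X_c(\pi_i(v))$ and put the smaller value in $X_1$. These $O(1)$ layers permute the list.

Entries of $X_1$ never increase, and entries of the other blocks never decrease. So at the end
\begin{equation}\label{eq:halver}
X_1(v)\le X_c(\pi_i(v))\qquad\text{for all }v,\ i\text{ and }c\ge2.
\end{equation}
The block $X_1$ and the leftover part have fewer than $2m\le n/8$ entries together. The other blocks therefore contain at least $n/8$ zeros. There are fewer than $n/m$ of these blocks, so one of them is zero on a set $T$ with $|T|\ge m/8$. Let $S$ be the set on which $X_1$ is nonzero. Then $e(S,T)=0$ by \eqref{eq:halver}, and \eqref{eq:mixing} gives $|S|\,|T|\le2^{-16}m^2$. Hence $|S|\le2^{-13}m$.

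For each of the $n-m$ entries $x$ outside $X_1$, output $\clip(x-s;0,W)$ with sign $+1$.

\paragraph{Step 2: send each entry of $X_1$ to its endpoints.}
Index $X_1$ by $E_k$, call its entries $x_e$, and put
\[
q_e:=\min(x_e,s),\qquad d_e:=\clip(x_e-s;0,W).
\]
Note that $s\ge0$ because $Ks\ge W\ge0$. By Step~1, Lemma~\ref{lem:route} applies to $(s,q)$. From its outputs compute
\[
d^{\Lf}_e:=\min\bigl(d_e,\,K(4q^{\Lf}_e-s)_+\bigr),\qquad
d^{\Rt}_e:=\min\bigl(d_e,\,K(4q^{\Rt}_e-s)_+\bigr),\qquad
d^0_e:=\min(d^{\Lf}_e,d^{\Rt}_e).
\]
All three lie in $[0,W]$. We claim that $\max(d^{\Lf}_e,d^{\Rt}_e)=d_e$. This is clear if $d_e=0$. If $d_e>0$, then $x_e>s$ and so $q_e=s$. By Lemma~\ref{lem:route}(a), one of $q^{\Lf}_e,q^{\Rt}_e$ is at least $s/2$. The second argument of the corresponding minimum is then at least $Ks\ge W\ge d_e$, which proves the claim.

The pair $d^{\Lf}_e,d^{\Rt}_e$ thus has maximum $d_e$ and minimum $d^0_e$, so
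\begin{equation}\label{eq:incl-excl}
\delta_{d_e}=\delta_{d^{\Lf}_e}+\delta_{d^{\Rt}_e}-\delta_{d^0_e}.
\end{equation}

\paragraph{Step 3: drop zeros at each vertex.}
If $s=0$, then $W=0$ and all these values vanish. Let $s>0$. If $d^{\Lf}_e>0$, then $q^{\Lf}_e>s/4$. By Lemma~\ref{lem:route}(b), this happens for fewer than $4C=D/8$ edges of any left star. The same bound holds for $d^0\le d^{\Lf}$ on left stars, and for $d^{\Rt}$ on right stars.

Sort $d^{\Lf}$ and $d^0$ within each left star, and $d^{\Rt}$ within each right star. Each sort uses a fixed network on $D$ wires. Output the $D/8$ largest values of each sort, with sign $+1$ for $d^{\Lf}$ and $d^{\Rt}$ and sign $-1$ for $d^0$. Only zeros are dropped.

\paragraph{Conclusion.}
By \eqref{eq:incl-excl}, the two sides of \eqref{eq:compress} agree away from $0$. Both have total mass $n$, so they agree at $0$ as well. The number of outputs is
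\[
n'=(n-m)+\tfrac38m\le\bigl(1-\tfrac5{512}\bigr)n .
\]
Apart from the circuit of Lemma~\ref{lem:route}, the three steps have size $O(n)$ and depth $O(1)$. \qed

\subsection{Proofs of Corollary~\ref{cor:relu} and Proposition~\ref{prop:lower}}\label{app:easy}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
The $j$-th coordinate of sparsemax is $(z_j-\tau^*(\bfz))_+$ \citep{martins2016}. The $j$-th coordinate of the projection onto the $\ell_1$ ball is $(z_j-\theta)_+-(-z_j-\theta)_+$, where $\theta=(r\,\tau^*(|\bfz|/r))_+$ \citep{duchi2008}. Theorem~\ref{thm:main} gives circuits for both. Represent the value $a$ of each node by the two neurons $(a)_+$ and $(-a)_+$, and use $\max(a,b)=a+(b-a)_+$. Each gate then becomes $O(1)$ neurons and weights, in $O(1)$ layers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider a circuit with $m$ max gates. Choosing one argument at each of them gives at most $2^m$ affine maps, and at every input the circuit agrees with one of these maps. A nonempty open set is not covered by finitely many proper affine subspaces. So any affine map that agrees with the circuit on a nonempty open set is among the $2^m$.

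For a nonempty set $S$ of classes, $\tau^*(\bfz)=(\sum_{j\in S}z_j-1)/|S|$ in a neighborhood of $2\cdot\mathbf 1_S$. These maps are distinct, so $2^m\ge2^K-1$ and $m\ge K$. Since $\tau^*$ depends on all $K$ inputs and gates have at most two arguments, the depth is at least $\log K$.

The vector $(H_1,\dots,H_K)$ determines the sorted logits by an invertible affine map. It therefore agrees with a different affine map on each of the $K!$ open cones where the order of the logits is fixed. This gives $2^m\ge K!$.
\end{proof}

\section{Proofs for the construction}\label{app:construction}

\subsection{Operations on a summary}

We use four operations. Each preserves (S1)--(S3).

\emph{Evaluation.} For a node $p\in[\ell,u]$, (S2) gives $f(p)$ in size $O(M)$ and depth $O(\log M)$, where $M=|P|+|Q|+|A|+1$.

\emph{Narrowing at $p\in[\ell,u]$.} Replace the window by $[\ell,u]\cap J(p)$. Its endpoints are minima and maxima of $\ell$, $u$, $p+f(p)/K$ and $p+f(p)$. Lemma~\ref{lem:bracket} gives (S1), and (S2) and (S3) pass to subintervals. Afterwards $p$ is not in the open window.

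\emph{Clipping a list.} For $t\in[\ell,u]$ and any real $v$,
\[
(v-t)_+=(\clip(v;\ell,u)-t)_++(v-u)_+ .
\]
So we may clip all entries of $P$ to the window if we add $\sum_{v\in P}(v-u)_+$ to $\alpha$. For $Q$ we subtract the corresponding sum. Clipping keeps a sorted list sorted.

\emph{Substitution.} Suppose that for every $\bfz$,
\[
\sum_{v\in P}\delta_v=\sum_i\sigma_i\delta_{v'_i}+\sum_jw_j\delta_{a_j},
\]
with fixed signs $\sigma_i$, fixed integers $w_j$, and no $a_j$ in the open window. Integrating $(\cdot-t)_+$ against both sides shows that we may remove the old entries of $P$ and insert the new nodes. The node $v'_i$ joins $P$ if $\sigma_i=1$ and joins $Q$ if $\sigma_i=-1$. The node $a_j$ becomes an anchor of weight $w_j$. To substitute for $Q$, reverse all signs and weights.

\subsection{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

\begin{lemma}[Approximate median]\label{lem:pivot}
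There is a circuit of size $O(n)$ and depth $O(\log(n+1))$ that, given a list of $n$ numbers, outputs an entry $p$ of the list such that at least $n/4$ entries are $\ge p$ and at least $n/4$ entries are $\le p$.
\end{lemma}
\begin{proof}
Take the least $k$ with $4^k\ge3n$, and fill the positions of $V_k$ by repeating the list cyclically. To pass from an array $x$ on $V_k$ to an array on $V_{k-1}$, identify $V_{k-1}$ with any fixed subset of $V_k$. Give each $v$ in this subset the $(D/2)$-th largest of $x(\pi_1(v)),\dots,x(\pi_D(v))$. Repeat down to the single position of $V_0$, and output its value. This takes $O(4^k)=O(n)$ gates and depth $O(k)$.

Call a number \emph{high} if fewer than $n/4$ entries of the original list are at least as large. Applying this definition to the smallest high entry shows that fewer than $n/4$ entries are high. Each entry is repeated at most $4^k/n+1\le\frac43\cdot4^k/n$ times. So at most a third of the initial positions are high.

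This bound persists from one level to the next. Let $T\subseteq V_k$ be the set of high positions, with $|T|\le|V_k|/3$. Let $S$ be the set of $v$ such that $\pi_i(v)\in T$ for at least $D/2$ indices $i$. Only positions in $S$ can receive a high value. By \eqref{eq:mixing},
\[
\tfrac12D|S|\le e(S,T)\le\tfrac13D|S|+2^{-8}D\sqrt{|S|\,|V_k|}.
\]
Hence $|S|\le36\cdot2^{-16}|V_k|\le|V_k|/12=|V_{k-1}|/3$. At $V_0$ the bound says that the output is not high.

Call a number \emph{low} if fewer than $n/4$ entries are at most as large. If the $(D/2)$-th largest of $D$ values is low, then at least $D/2$ of them are low. So the same argument shows that the output is not low.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prune}]
We treat the case where $P$ is the longer list. The case of $Q$ differs only in the signs of the clipping and substitution steps. Put $n:=|P|\ge N/2\ge64D$.

\emph{Pivot.} Clip $P$ to the window and call its entries $v_1,\dots,v_n$. Let $p\in[\ell,u]$ be the entry given by Lemma~\ref{lem:pivot}. Evaluate $h:=f(p)$ and narrow at $p$. The new window $[\ell',u']$ has length at most $|h|$. Put $a:=p+h/K$.

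\emph{Two compressions.} For each choice of sign, define
\[
x^\pm_j:=\bigl(\pm(v_j-p)\bigr)_+,\qquad
s^\pm:=\frac{(\pm h)_+}{K},\qquad
W^\pm:=\min\bigl(u'-\ell',\,(\pm h)_+\bigr).
\]
By the choice of $p$, each of $x^+$ and $x^-$ has at least $n/4$ zeros. Also $0\le W^\pm\le Ks^\pm$. So Theorem~\ref{thm:compress} applies to both triples, for every $\bfz$. Use two copies of its circuit, with outputs $b^+_i$ and $b^-_i$ and the same signs $\sigma_i$. Set
\[
v'_i:=a+b^+_i-b^-_i,\qquad w:=n-\sum_i\sigma_i .
\]
We claim that $a\in\{\ell',u'\}$ and
\begin{equation}\label{eq:prune}
\sum_{j=1}^n\delta_{\clip(v_j;\ell',u')}=\sum_i\sigma_i\delta_{v'_i}+w\,\delta_a .
\end{equation}

\emph{Case $h\ge0$.} Here $a$ is the left endpoint of $J(p)$ and $a\ge p\ge\ell$, so $a=\ell'$. Also $W^+=u'-\ell'$ and $W^-=0$, so $b^-=0$. Since $a=p+s^+$,
\[
\clip(v_j;\ell',u')=a+\clip(x^+_j-s^+;0,W^+).
\]
Thus \eqref{eq:prune} is the image of \eqref{eq:compress} under $x\mapsto a+x$.

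\emph{Case $h<0$.} Here $a$ is the right endpoint of $J(p)$ and $a\le p\le u$, so $a=u'$. Also $W^-=u'-\ell'$ and $W^+=0$, so $b^+=0$. Since $a=p-s^-$,
\[
\clip(v_j;\ell',u')=a-\clip(x^-_j-s^-;0,W^-).
\]
Thus \eqref{eq:prune} is the image of \eqref{eq:compress} under $x\mapsto a-x$.

\emph{The new summary.} Clip $P$ to $[\ell',u']$ and substitute by \eqref{eq:prune}. This adds one anchor and lowers the length by at least $5n/512\ge N/256$. Each step has size $O(N+|A|)$ and depth $O(\log(N+|A|))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Clip $P$ to the window and cut it into $F$ consecutive blocks of length $B$. Let $p_i$ be the last, and hence smallest, entry of block $i$. Evaluate $f$ at all the $p_i$ in parallel. Narrow at all of them, using balanced trees of maxima and minima, to get the window
\[
[\ell',u']:=[\ell,u]\cap J(p_1)\cap\dots\cap J(p_F).
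\]
Clip $P$ to this window. Write $v_{i,j}$ for the $j$-th entry of block $i$ after clipping, and put $a_i:=v_{i,B}$. No $p_i$ lies in $(\ell',u')$, so every $a_i$ equals $\ell'$ or $u'$. Define
\[
v'_j:=\ell'+\sum_{i=1}^F(v_{i,j}-a_i),\qquad j=1,\dots,B.
\]
This list is decreasing, and $v'_1=\ell'$ if $B=1$. We claim that
\begin{equation}\label{eq:block}
\sum_{i,j}\delta_{v_{i,j}}=\sum_{j=1}^B\delta_{v'_j}+B\sum_{i=1}^F\delta_{a_i}-B\,\delta_{\ell'}.
\end{equation}

Suppose first that no $a_i$ equals $\ell'$. Then all $v_{i,j}=u'$ and all $v'_j=\ell'$, so \eqref{eq:block} holds. Otherwise let $i_0$ be the first index with $a_{i_0}=\ell'$. Because the list is sorted, the blocks before $i_0$ are constantly $u'$ and the blocks after it are constantly $\ell'$. Hence $v_{i,j}=a_i$ for all $i\ne i_0$, and $v'_j=v_{i_0,j}$. The term $B\delta_{a_{i_0}}$ cancels $-B\delta_{\ell'}$, and \eqref{eq:block} holds again.

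Substitute by \eqref{eq:block}, with the $F+1$ new anchors $a_1,\dots,a_F,\ell'$. The $F$ evaluations dominate the size. Since $F\le M$, every step has depth $O(\log M)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $K$ is large enough that the initial value of $n$ in Algorithm~\ref{alg:circuit} satisfies $n\ge128D$ and $K/n\ge2^8$. The initial summary needs only $z_{(1)}$, which costs size $O(K)$ and depth $O(\log K)$.

\paragraph{Stage 1.}
Lemma~\ref{lem:prune} applies as long as the length exceeds $n$. After $i$ rounds the length is at most $(255/256)^iK$ and there are $i$ anchors. So the stage has $O(\log\log K)$ rounds, each of depth $O(\log K)$. Its size is
\[
\sum_iO\bigl((255/256)^iK+i\bigr)=O(K).
\]

\paragraph{Stage 2.}
Padding preserves (S2), because $(\ell-t)_+=0$ on the window. Since $n<2K/\log^2K$, either network of Remark~\ref{rem:naive} sorts the two lists in size $O(K)$. The depth is $O(\log K)$ with the AKS network and $O(\log^2K)$ with Batcher's.

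\paragraph{Stage 3.}
Put $R:=K/n$, so that $2^8\le R\le K$ throughout. A round multiplies $R$ by $F\ge2$. In every round but the last, $F>R^{1/4}/2\ge R^{1/8}$, so $R$ grows to at least $R^{9/8}$. Hence there are $O(\log\log K)$ rounds.

Since $F\le K^{1/4}$, the number of anchors stays $O(K^{1/4}\log\log K)$. By Lemma~\ref{lem:block}, a round has depth $O(\log K)$ and size
\[
O(Fn+F|A|)=O\bigl(KR^{-3/4}+K^{1/2}\log\log K\bigr).
\]
As $R$ at least doubles in each round, these sizes sum to $O(K)$.

\paragraph{Stage 4.}
The last round of Stage~3 has $B=1$. The remaining entries of $P$ and $Q$ are therefore left endpoints of windows that contain the final one, and neither lies in $(\ell,u)$. No anchor does either, by (S3). So (S2) shows that $f$ is affine on $[\ell,u]$.

We claim that
\begin{equation}\label{eq:final}
\tau^*=\max_{1\le\kappa\le K}\ \min\Bigl\{\ell+\frac{f(\ell)}{\kappa},\ u+\frac{f(u)}{\kappa}\Bigr\}.
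\end{equation}
If $\ell=u$, then $\ell=\tau^*$ and every term equals $\tau^*$. Let $\ell<u$. Because $u\le z_{(1)}$, the slope of $f$ on the window is $-\kappa^*$ for some $\kappa^*\in\{1,\dots,K\}$. The two arguments of the minimum are then
\[
\ell+\frac{\kappa^*}{\kappa}(\tau^*-\ell)\qquad\text{and}\qquad u-\frac{\kappa^*}{\kappa}(u-\tau^*).
\]
The first is at most $\tau^*$ when $\kappa\ge\kappa^*$. The second is at most $\tau^*$ when $\kappa\le\kappa^*$. Both equal $\tau^*$ when $\kappa=\kappa^*$. This proves \eqref{eq:final}.

Evaluating \eqref{eq:final} takes size $O(K)$ and depth $O(\log K)$. Fact~\ref{fact:threshold} then gives the $K$ losses with $O(K)$ more gates.

\paragraph{Totals and generation.}
With the AKS network in Stage~2, the circuit has size $O(K)$ and depth $O(\log K\log\log K)$. With Batcher's network it has size $O(K)$ and depth $O(\log^2K)$. In the second version every component is given by an explicit index formula or by Batcher's recursion. Each $\pi_i(v)$ takes $O(1)$ word operations, and every constant is an integer of magnitude $O(K)$ or the reciprocal of one. The gates can thus be listed in time proportional to their number, which is $O(K)$. \qed

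\end{document}
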